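\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\Com}{\mathcal{C}}
\newcommand{\Nil}{\mathcal{N}}
\newcommand{\Fun}{\mathcal{F}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator{\Ima}{Im}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On commuting extensions of general matrices:\\ three versus four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any tuple of matrices of size $n$ sits in the top-left corners of a tuple of commuting matrices of size $2n$. We ask how many general complex matrices it takes for this doubling to be optimal. For large $n$ the answer is four.

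We show that three general matrices have a commuting extension of size $29\lceil n/15\rceil\approx 1.934\,n$, although they have no diagonalizable commuting extension of size less than $2n-1$. We also prove a lower bound of $1.797\,n-2$ for their commuting extensions. By contrast, for every $n\geq 4$, four general matrices have no commuting extension of size less than $2n$. It follows that a general tensor of format $n\times n\times 5$, $n \geq 4$, has cactus rank at least~$2n$.
\end{abstract}

\section{Introduction}

A \emph{commuting extension of size $r$} of a tuple $A=(A_1,\ldots,A_p)$ of matrices of $M_n(\cc)$ is a tuple $(Z_1,\ldots,Z_p)$ of commuting matrices of $M_r(\cc)$ such that $A_j$ is the top-left block of $Z_j$ for all $j$. We denote by $e(A)$ the smallest size of such an extension. The basic lower bound is due to Strassen~\cite{strassen83}:
\begin{equation}\label{eq:strassen}
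e(A)\geq n+\frac12\rk(A_1A_2-A_2A_1).
\end{equation}
Koiran~\cite{koiran20} built on this inequality an approach to lower bounds for tensor rank. His paper also records an obstacle, which he credits to Zuiddam. The matrices
\begin{equation}\label{eq:2n}
Z_j=\begin{pmatrix} A_j & -A_j\\ A_j & -A_j\end{pmatrix}
\end{equation}
have all their pairwise products equal to $0$, so that $e(A)\leq 2n$ for every tuple. Koiran therefore turned to extensions by \emph{diagonalizable} matrices, and showed that their minimal size determines tensor rank up to an additive term $n$.

Here we return to~(\ref{eq:2n}). This construction looks wasteful when $p$ is small, since it pays the same price for three matrices as for $n^2$ matrices. Let $e(n,p)$ be the value of $e(A)$ for a general $p$-tuple, i.e., on a nonempty Zariski open subset of $M_n(\cc)^p$.

\begin{problem}\label{pb:main}
For which $p$ do we have $e(n,p)=2n$ for all large $n$?
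\end{problem}

Two matrices are not enough. Indeed, $e(n,2)=\lceil 3n/2\rceil$ for $n\geq2$. This follows from~(\ref{eq:strassen}), from the generic rank of tensors with three slices~\cite{strassen83} and from the appendix of~\cite{koiran20}. The optimum is attained by diagonalizable matrices.

For three general matrices, a diagonalizable extension has size at least $2n-1$. The two known constructions thus stop at essentially the same place, and one could expect that $e(n,3)\geq 2n-1$. Our first result shows that a constant fraction of the size can be saved.

\begin{theorem}\label{th:three}
For every $n\geq1$, a general triple of matrices of $M_n(\cc)$ has a commuting extension of size $29\lceil n/15\rceil$. It has no commuting extension by diagonalizable matrices of size less than $2n-1$.
\end{theorem}

With one more matrix, nothing at all can be saved.

\begin{theorem}\label{th:four}
If $n\geq4$ and $p\geq4$ then $e(n,p)=2n$.
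\end{theorem}

The answer to Problem~\ref{pb:main} is therefore: exactly for $p\geq4$.

\subsection{Results and methods}

The extension in Theorem~\ref{th:three} comes from applying~(\ref{eq:2n}) to only a part of the space. Suppose that $15$ divides $n$. After a change of basis, three general matrices have a common zero block of size $2n/5$ on the diagonal. We double the other $3n/5$ coordinates. The resulting matrices do not commute yet, but their commutators can be cancelled with $n/3$ further coordinates. The total size is $n+3n/5+n/3=29n/15$.

For Theorem~\ref{th:four} we show that there are too few commuting quadruples of size $2n-1$ for their corners to fill $M_n(\cc)^4$. Parameter counts for commuting extensions go back to Degani, Schiff and Tannor~\cite{dst05}, and one for pairs appears in~\cite[Section~2]{koiran24}. The difficulty is that for $p\geq3$ and $r$ large, the variety of commuting $p$-tuples of size $r$ is reducible~\cite{guralnick92} and its components are not known. The closest earlier result is due to Levy, Ngo and \v{S}ivic~\cite{lns21}. They proved that this variety has dimension $(p+1)\lfloor r^2/4\rfloor+p$ for $p\geq7$ and $r\geq5$. They do not consider extensions, but their theorem and Lemma~\ref{lem:count} below imply that $e(n,p)=2n$ for $p\geq7$ and large $n$.

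To reach $p=4$ we use an estimate which is less precise than theirs, and has a short proof. We view the third and fourth matrices as tangent vectors to the family swept out by the first two, and we delete one row and one column at a time. The induction is in the spirit of Mirzakhani's proof~\cite{mirzakhani98} of Schur's bound on commutative matrix algebras. The same estimate limits the possible improvements of Theorem~\ref{th:three}.

\begin{theorem}\label{th:lower}
For every $n\geq1$ we have $e(n,3)>(4\sqrt6-8)\,n-2$.
\end{theorem}

Here $4\sqrt6-8=1.797\ldots$, while $29/15=1.933\ldots$ We do not know the correct constant. Our theorems are about general tuples. We do not know whether some special triples need size $2n$ for large $n$, and we give no explicit quadruple that does.

\subsection{Connection to tensor rank and to barrier results}

A tuple $A$ corresponds to the tensor with slices $I_n,A_1,\ldots,A_p$. With three slices, the commutation relations alone are enough to prove the exact lower bound on the generic rank. With four slices the generic rank is at least $2n-1$, and Theorem~\ref{th:three} shows that they fall short of it by $\Omega(n)$.

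With five slices, Koszul flattenings~\cite{landsberg15} give lower bounds of at most $5n/3$. More generally, Lovitz~\cite{lovitz26} has shown that no linear flattening certifies a lower bound above $2n-1$, even in the format $n\times n\times n$. By Theorem~\ref{th:four}, the commutation relations for four matrices already reach $2n$ on general tensors. Since diagonalizability is not used, the bound applies to the \emph{cactus rank}. This is the smallest length of a finite subscheme of the Segre variety whose span contains the tensor (see~\cite{buczynski26} for its role in barrier results).

\begin{corollary}\label{cor:cactus}
For $n\geq4$, a general complex tensor of format $n\times n\times5$ has cactus rank at least $2n$.
\end{corollary}

\subsection{Organization of the paper}

Section~\ref{sec:background} contains the counting lemma and the second assertion of Theorem~\ref{th:three}. The first assertion is proved in Section~\ref{sec:three}. Theorems~\ref{th:four} and~\ref{th:lower} and Corollary~\ref{cor:cactus} are proved in Section~\ref{sec:four}, which is independent of Section~\ref{sec:three}.

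\section{Background on commuting extensions}\label{sec:background}

All matrices are complex, and $M_{a,b}$ is the space of matrices with $a$ rows and $b$ columns. We denote by $\Com_p(r)$ the variety of commuting $p$-tuples of size $r$, and by $\Nil_p(r)$ the subvariety where all $p$ matrices are nilpotent.

The tuples with $e(A)\leq r$ form the image of $\Com_p(r)$ under a linear map, since an extension can be padded with zeros. This set is constructible, and $e(n,p)$ is the least $r$ for which it is dense. In particular, $e(n,p)$ is nondecreasing in $n$ and in $p$. Note also that $e(A)$ is invariant under simultaneous conjugation: if $A$ is conjugated by $g$, we conjugate the extension by $\diag(g,I_{r-n})$.

\begin{lemma}\label{lem:count}
For $r=e(n,p)$ we have $\dim\Com_p(r)\geq pn^2+(r-n)^2$.
\end{lemma}
\begin{proof}
Let $A$ be general and let $Z$ be a commuting extension of size $r=e(A)$. The smallest $Z$-invariant subspace containing $\cc^n\times\{0\}$ is of the form $\cc^n\times W$. The restriction of $Z$ to this subspace is again a commuting extension of $A$, so $W=\cc^{r-n}$ by minimality.

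If a matrix $\diag(I_n,g)$ commutes with all the $Z_j$, its space of fixed vectors is $Z$-invariant and contains $\cc^n\times\{0\}$. Hence $g=I_{r-n}$. The group $GL_{r-n}$ thus acts freely on the extensions of $A$ of size $r$. The general fibre of the dominant map $\Com_p(r)\to M_n^p$ therefore has dimension at least $(r-n)^2$.
\end{proof}

The same proof applies to diagonalizable extensions, because diagonalizability passes to invariant subspaces. Simultaneously diagonalizable triples of size $r$ depend on $r^2+2r$ parameters. The least size $r$ of a diagonalizable extension of a general triple therefore satisfies $r^2+2r\geq3n^2+(r-n)^2$, that is,
$$r\geq\frac{2n^2}{n+1}>2n-2.$$
This is the familiar count for the generic rank in the format $n\times n\times4$, and it proves the second assertion of Theorem~\ref{th:three}.

In Section~\ref{sec:four} we will need the following standard facts.

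\begin{lemma}\label{lem:rank}
Let $M(t)$ be a holomorphic matrix of constant rank near $t=0$, and let $z(t)\in\Ima M(t)$ be holomorphic. Every solution of $M(0)u=z(0)$ extends to a holomorphic solution of $M(t)u(t)=z(t)$ near $0$. Moreover, $\dot M(0)$ maps $\ker M(0)$ into $\Ima M(0)$.
\end{lemma}
\begin{proof}
For the first claim, solve the system with a maximal invertible submatrix of $M(0)$, keeping the other unknowns constant. For the second, take $z=0$ and differentiate.
\end{proof}

\section{Three matrices: from a zero block to a small extension}\label{sec:three}

\subsection{Partial doubling}

For triples $C\in M_{a,d}^3$ and $B\in M_{d,a}^3$ we write
$$C\wedge B=(C_2B_3-C_3B_2,\ C_3B_1-C_1B_3,\ C_1B_2-C_2B_1)\in M_a^3.$$

\begin{proposition}\label{prop:double}
Let $n=m+a$, and suppose that
\begin{equation}\label{eq:block}
A_j=\begin{pmatrix}0&B_j\\ C_j&D_j\end{pmatrix}\qquad(j=1,2,3),
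\end{equation}
where the zero block has size $m$. If there are $C'\in M_{a,d}^3$ and $B'\in M_{d,a}^3$ such that $C'\wedge B'=-\,C\wedge B$, then $e(A)\leq n+a+d$.
\end{proposition}
\begin{proof}
With diagonal blocks of sizes $m,a,a,d$, let
$$Z_j=\begin{pmatrix}
0&B_j&-B_j&0\\
C_j&D_j&-D_j&C'_j\\
C_j&D_j&-D_j&C'_j\\
0&B'_j&-B'_j&0
\end{pmatrix}.
\quad\text{Then}\quad
Z_iZ_j=\begin{pmatrix}
0&0&0&0\\
0&S_{ij}&-S_{ij}&0\\
0&S_{ij}&-S_{ij}&0\\
0&0&0&0
\end{pmatrix},$$
where $S_{ij}=C_iB_j+C'_iB'_j$. The hypothesis says that $S_{ij}=S_{ji}$.
\end{proof}

The obvious choice $C'=-C$, $B'=B$ gives size $2n$ again. We gain only if $C\wedge B$ can be written with an inner dimension $d<m$. The next two lemmas show that we can take $(m,a,d)=(6k,9k,5k)$.

\subsection{Finding a zero block}

The first part of the next proof computes a general subrepresentation of a Kronecker quiver, in the sense of Schofield~\cite{schofield92}. We check the case that we need directly.

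\begin{lemma}\label{lem:zero}
Let $n=5k$, and let $L\subseteq M_n^3$ be the space of triples of the form~(\ref{eq:block}) with $m=2k$ and $a=3k$. The map $GL_n\times L\to M_n^3$, $(g,A)\mapsto gAg^{-1}$, is dominant.
\end{lemma}
\begin{proof}
We first show that the map $(g,A,h)\mapsto gAh$ is dominant on $GL_n\times L\times GL_n$. The image of its differential at $(I_n,A,I_n)$ contains $L$. Looking at top-left blocks, we see that this differential is onto as soon as the map
\begin{equation}\label{eq:UW}
M_{m,a}\times M_{a,m}\to M_m^3,\qquad (U,W)\mapsto(UC_j+B_jW)_{j=1,2,3}
\end{equation}
is onto. Both sides have dimension $12k^2$, so we need $B,C$ for which~(\ref{eq:UW}) is injective. It is enough to treat $k=1$: replacing $B_j,C_j$ by $B_j\otimes I_k$, $C_j\otimes I_k$ turns~(\ref{eq:UW}) into a direct sum of $k^2$ copies of itself.

Let $E\subseteq\cc^3$ be the plane of vectors with coordinate sum $0$. Choose nonzero scalars $\lambda_{lj}$ such that the $3\times3$ matrix $(1/\lambda_{lj})$ is invertible. With $e_1,e_2,e_3$ the standard basis, define $C_j:E\to\cc^3$ and $B_j:\cc^3\to E^*$ by
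$$C_j\beta=\beta_je_j,\qquad (B_jz)(\alpha)=\sum_{l=1}^3\lambda_{lj}z_l\alpha_l.$$
Suppose that $UC_j+B_jW=0$ for all $j$. The vectors $\beta^1=(0,1,-1)$, $\beta^2=(-1,0,1)$, $\beta^3=(1,-1,0)$ span $E$ and have sum $0$. Since $C_j\beta^j=0$ we have $B_jW\beta^j=0$. This means that $\lambda_{lj}(W\beta^j)_l$ has a value $\tau_j$ which does not depend on $l$. Summing over $j$ gives $\sum_j\tau_j/\lambda_{lj}=0$ for every $l$. Hence $\tau=0$ and $W=0$. Then $UC_j=0$ for all $j$, and $U=0$.

We now pass to conjugation. For general $g$ and $h$ we can write $hg=b_+b_-$ with $b_+$ upper triangular and $b_-$ lower triangular. The triple $gAh$ is conjugate to $Ahg$, hence to $b_-Ab_+$, and this last triple lies in $L$.
\end{proof}

\subsection{Cancelling the commutators}

\begin{lemma}\label{lem:wedge}
If $a=9k$ and $d\geq5k$, the map $M_{a,d}^3\times M_{d,a}^3\to M_a^3$, $(C,B)\mapsto C\wedge B$, is dominant.
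\end{lemma}

There is little room in this lemma. For $k=1$ and $d=5$, the source has dimension $245$ modulo the action of $GL_5$, and the target has dimension $243$.

\begin{proof}
By padding with zeros we may assume that $d=5k$. We look for a point $(C,B)$ where the differential is onto. A triple $\Psi\in M_a^3$ is orthogonal to its image, for the trace pairing, if and only if
\begin{equation}\label{eq:conormal}
\Psi_jC_i=\Psi_iC_j\quad\text{and}\quad B_i\Psi_j=B_j\Psi_i\qquad\text{for all }i,j.
\end{equation}
We must choose $C$ and $B$ so that~(\ref{eq:conormal}) forces $\Psi=0$. Tensoring with $I_k$ as before, we may assume that $k=1$.

\emph{Six lines and fifteen points.} Let $S_s$ be the space of forms of degree $s$ in $x=(x_1,x_2,x_3)$. Fix six pairwise non-proportional linear forms $\ell_l=\sum_j\ell_{lj}x_j$. The rational functions $q/\ell_l$, with $q\in S_1$ and $1\leq l\leq6$, span a space $R$ of dimension at most $13$, which contains the constants. Since $\dim S_4=15$, we can choose $15$ points of $\cc^3$, at which no $\ell_l$ vanishes, so that no nonzero element of any of the spaces $S_0,\ldots,S_4,R$ vanishes at all of them.

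Let $\Fun$ be the space of functions on these points, and let $\Fun_s=\Fun/S_s$. For $s=0,1,2,3$ these quotients have dimensions $14,12,9,5$. Multiplication by $x_j$ maps $\Fun_s$ to $\Fun_{s+1}$. We claim:
\begin{itemize}
\item[$(*)$] Let $s\in\{1,2\}$. If $\psi_1,\psi_2,\psi_3\in\Fun_s$ satisfy $x_i\psi_j=x_j\psi_i$ for all $i,j$, there is $u\in\Fun_{s-1}$ such that $\psi_j=x_ju$ for all $j$.
\end{itemize}
To see this, lift $\psi$ to $\Fun^3$. The cross product $x\times\psi$ agrees on our points with a triple $q\in S_{s+1}^3$. The form $\sum_jx_jq_j$ has degree at most $4$ and vanishes at the points, so it is zero. By exactness of the Koszul complex, $q=x\times h$ for some $h\in S_s^3$. At each point $\psi-h$ is now proportional to $x$, and $(*)$ follows.

\emph{Choice of $C$ and $B$.} Let $C_j\in M_{9,5}$ be the matrix of $x_j:\Fun_2\to\Fun_3$, acting on row vectors. Let $E\subseteq\cc^6$ be the hyperplane of vectors with coordinate sum $0$, and let
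$$E'=\Big\{(\alpha^1,\alpha^2,\alpha^3)\in E^3\ :\ \sum_{j=1}^3\ell_{lj}\,\alpha^j_l=0\ \text{ for }l=1,\ldots,6\Big\}.$$
A linear relation among these six equations, with coefficients $c_l$, would make the form $c_l\ell_l$ independent of $l$. The equations are therefore independent, and $\dim E'=9$. Let $B_j:E'\to E$ be the projection on the $j$-th factor.

\emph{Solving~(\ref{eq:conormal}).} We view each $\Psi_j$ as an element of $E'\otimes\Fun_2$. The first half of~(\ref{eq:conormal}) reads $x_i\Psi_j=x_j\Psi_i$. By $(*)$, there is $U\in E'\otimes\Fun_1$ such that $\Psi_j=x_jU$. The second half now reads $x_j(B_iU)=x_i(B_jU)$. By $(*)$ again, there is $f\in E\otimes\Fun_0$ such that $B_jU=x_jf$ for all $j$.

Write $f=(f_1,\ldots,f_6)$. The definition of $E$ gives $\sum_lf_l=0$ in $\Fun_0$, and the definition of $E'$ gives $\ell_lf_l=0$ in $\Fun_1$. Thus $f_l$ is represented by a function $q_l/\ell_l$ with $q_l\in S_1$, and $\sum_lq_l/\ell_l$ is constant on the fifteen points. By the choice of these points it is constant as a rational function. It has no pole along $\ell_l=0$, so $q_l$ is a multiple of $\ell_l$ and $f_l=0$ in $\Fun_0$. We conclude that $B_jU=0$ for all $j$. Hence $U=0$ and $\Psi=0$.
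\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Only the first assertion remains. Since $e(n,3)$ is nondecreasing in $n$, we may assume that $n=15k$. Let $L$ be the space of triples~(\ref{eq:block}) with $m=6k$ and $a=9k$.

By Lemma~\ref{lem:wedge} with $d=5k$, there is a dense open set $\Omega\subseteq M_a^3$ whose elements are all of the form $C'\wedge B'$ with inner dimension $5k$. By the same lemma with $d=6k$, the condition $-\,C\wedge B\in\Omega$ defines a dense open subset of $L$. On this subset, Proposition~\ref{prop:double} gives $e(A)\leq15k+9k+5k=29k$. Its conjugates are dense in $M_n^3$ by Lemma~\ref{lem:zero}.
\end{proof}

\section{Four matrices: from families of pairs to lower bounds}\label{sec:four}

\subsection{Families of nilpotent pairs}

A \emph{family of size $r$} is a closed irreducible subvariety $\Sigma\subseteq\Nil_2(r)$ which is stable under conjugation. At a smooth point $X=(X_1,X_2)$ of $\Sigma$, let $H_X$ be the space of matrices $F$ which commute with $X_1$ and $X_2$, and are such that $(F,0)$ and $(0,F)$ lie in the tangent space $T_X\Sigma$. We denote by $h(\Sigma)$ the dimension of $H_X$ for general $X\in\Sigma$. We will see that the third and fourth matrices of a nilpotent quadruple lie in such a space. This is the reason for the next statement.

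\begin{proposition}\label{prop:family}
Every family $\Sigma$ of size $r\geq1$ satisfies
$$\dim\Sigma+2h(\Sigma)\leq b(r),\qquad\text{where } b(r)=r^2+\lfloor r^2/4\rfloor+r-2.$$
\end{proposition}

The proof is in Section~\ref{sec:induction}. We first set up some notation and prove three lemmas. Let $V=\cc^r$. For a subspace $W\subseteq V$ we write $XW=X_1W+X_2W$, and we set
$$a=r-\dim XV,\qquad c=\dim(\ker X_1\cap\ker X_2).$$
Both numbers are positive by nilpotency. The letter $x$ will stand for any of the three combinations $X_1$, $X_2$, $X_1+X_2$.

Fix a dense open subset $\Sigma^0$ of the smooth locus of $\Sigma$, stable under conjugation, on which $a$, $c$, $\dim H_X$ and all the numbers $\dim\ker x^k$ and $\dim(\ker x^k+XV)$ are constant. Every tangent vector at a point of $\Sigma^0$ is the velocity of a holomorphic curve in $\Sigma^0$, and Lemma~\ref{lem:rank} applies along such a curve.

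Let $X\in\Sigma^0$, and let $w$ be a nonzero row vector with $wX_1=wX_2=0$. We call $(X,w)$ \emph{good} if $w$ vanishes on a space $\ker x^k$ only when this space is contained in $XV$. A general pair $(X,w)$ is good. In the three lemmas we fix a good pair, and we set
$$P=\{u\in V:\ wFu=0\text{ for all }F\in H_X\},\qquad K=XP.$$
Let $i=r-\dim P=\dim wH_X$. Since $wFX_j=wX_jF=0$, we have $K\subseteq XV\subseteq P$.

\begin{lemma}\label{lem:free}
We have $X_1u_1+X_2u_2\in K$ if and only if $u_1,u_2\in P$. Consequently, $\dim K=r-a-2i$.
\end{lemma}
\begin{proof}
Suppose that $X_1u_1+X_2u_2\in K$. After subtracting elements of $P$ from $u_1$ and $u_2$, we may assume that this vector is $0$. Let $F\in H_X$. We apply Lemma~\ref{lem:rank} to the $r\times2r$ matrix $(X_1\ X_2)$, along a curve with velocity $(F,0)$. This gives $Fu_1\in XV$, so $wFu_1=0$. Hence $u_1\in P$, and likewise $u_2\in P$. The converse is clear. It follows that $XV/K\simeq(V/P)^2$.
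\end{proof}

The next lemma is the key step. It says that when $i$ is large, few tangent vectors vanish on the hyperplane $\ker w$. Let
$$\mathcal{E}=\{(\eta_1,\eta_2)\in V^2:\ (\eta_1w,\eta_2w)\in T_X\Sigma\}.$$

\begin{lemma}\label{lem:key}
For every $(\eta_1,\eta_2)\in\mathcal{E}$ there is $u\in V$ such that $\eta_1-X_1u$ and $\eta_2-X_2u$ lie in $K$.
\end{lemma}
\begin{proof}
Let $(x,\eta)$ be one of the three pairs $(X_1,\eta_1)$, $(X_2,\eta_2)$, $(X_1+X_2,\eta_1+\eta_2)$. We first show that
\begin{equation}\label{eq:eta}
\eta\in xV+K.
\end{equation}
Let $\ell\geq1$ be the least integer such that $\ker x^\ell\not\subseteq XV$. Since $(X,w)$ is good, there is $v\in\ker x^\ell$ with $wv=1$. Along a curve with velocity $(\eta_1w,\eta_2w)$, the derivative of $x^\ell$ is $x^{\ell-1}\eta w$, because $wx=0$. Lemma~\ref{lem:rank}, applied to $v$, gives $x^{\ell-1}\eta\in x^\ell V$. In other words,
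$$\eta\in xV+\ker x^{\ell-1}.$$

To obtain~(\ref{eq:eta}) it is now enough to show that every $z\in\ker x^{\ell-1}$ lies in $xV+K$. Let $y=X_2$ in the first of the three cases, and $y=X_1$ in the other two. By the choice of $\ell$ we can write $z=xu_1+yu_2$. Let $F\in H_X$. Since $T_X\Sigma$ contains $(\lambda F,\mu F)$ for all scalars $\lambda,\mu$, there is a curve $X(t)$ in $\Sigma^0$ through $X$ with $\dot x(0)=0$ and $\dot y(0)=F$. The inclusion $\ker x(t)^{\ell-1}\subseteq X(t)V$ holds along this curve, by the definition of $\Sigma^0$. By Lemma~\ref{lem:rank} we can extend $z$, and then $u_1,u_2$, so that
$$x(t)^{\ell-1}z(t)=0,\qquad z(t)=x(t)u_1(t)+y(t)u_2(t).$$
Differentiating the first equation gives $\dot z(0)\in\ker x^{\ell-1}\subseteq XV$. Differentiating the second gives $\dot z(0)\in Fu_2+XV$. Hence $wFu_2=0$. As $F$ was arbitrary, $u_2\in P$ and $z\in xV+K$. This proves~(\ref{eq:eta}).

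The three instances of~(\ref{eq:eta}) provide vectors $v_1,v_2,u$ such that, modulo $K$,
$$\eta_1\equiv X_1v_1,\qquad\eta_2\equiv X_2v_2,\qquad\eta_1+\eta_2\equiv X_1u+X_2u.$$
By Lemma~\ref{lem:free}, $v_1-u$ and $v_2-u$ lie in $P$. Therefore $\eta_j\equiv X_ju$ for $j=1,2$.
\end{proof}

\begin{lemma}\label{lem:E}
We have $\dim\mathcal{E}\leq\frac32(r-a)+\frac12c-2i$.
\end{lemma}
\begin{proof}
Linearizing $X_1X_2=X_2X_1$ shows that $X_1\eta_2=X_2\eta_1$ on $\mathcal{E}$. Let $\mathcal{Z}$ be the space of solutions of this equation in $K^2$. Its dimension is $2\dim K-\dim XK$. By Lemma~\ref{lem:key}, every element of $\mathcal{E}$ is the sum of an element of $\mathcal{Z}$ and of a pair $(X_1u,X_2u)$. This pair is itself in $\mathcal{Z}$ when $u\in P$. Hence
$$\dim\mathcal{E}\leq2\dim K-\dim XK+i.$$
The map $u\mapsto(X_1u,X_2u)$ from $K$ to $(XK)^2$ has a kernel of dimension at most~$c$, so $\dim XK\geq(\dim K-c)/2$. We conclude by substituting $\dim K=r-a-2i$.
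\end{proof}

\subsection{Deleting a row and a column}\label{sec:induction}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
For $r=1$ the family is a point and both sides are~$0$. Let $r\geq2$. Transposing all matrices preserves $\dim\Sigma$ and $h(\Sigma)$, and exchanges $a$ and $c$. We may therefore assume that $c\leq a$.

The pairs $(X,w)$ with $X\in\Sigma^0$, $w\neq0$ and $wX_1=wX_2=0$ form the complement of the zero section in a vector bundle of rank $a$ over $\Sigma^0$. The projection $(X,w)\mapsto w$ is $GL_r$-equivariant, and $GL_r$ acts transitively on nonzero row vectors, with connected stabilizers. Fix $w=(0,\ldots,0,1)$. It follows that the fibre $\Sigma_w$ over $w$ is smooth and irreducible, with
$$\dim\Sigma_w=\dim\Sigma+a-r,\qquad T_X\Sigma_w=\{\xi\in T_X\Sigma:\ w\xi_1=w\xi_2=0\},$$
and that $(X,w)$ is good for general $X\in\Sigma_w$.

Restriction to the invariant hyperplane $\ker w$ maps $\Sigma_w$ to $\Nil_2(r-1)$. The closure $\Sigma'$ of the image is a family of size $r-1$. Take $X$ general in $\Sigma_w$, so that its restriction $X'$ is general in $\Sigma'$. A matrix which vanishes on $\ker w$ is of the form $\eta w$. The kernel of the differential of the restriction map therefore embeds in $\mathcal{E}$, and Lemma~\ref{lem:E} gives
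\begin{equation}\label{eq:dimstep}
\dim\Sigma-\dim\Sigma'\leq r-a+\dim\mathcal{E}\leq\frac52(r-a)+\frac c2-2i.
\end{equation}

Next, the matrices $F\in H_X$ with $wF=0$ form a subspace of codimension~$i$. For such an $F$, the vectors $(F,0)$ and $(0,F)$ are tangent to $\Sigma_w$, so the restriction of $F$ to $\ker w$ lies in $H_{X'}$. If this restriction is zero then $F=vw$ for some $v\in V$, and $X_jF=FX_j=0$ shows that $v\in\ker X_1\cap\ker X_2$. Hence
\begin{equation}\label{eq:hstep}
h(\Sigma)-h(\Sigma')\leq i+c.
\end{equation}

When we add~(\ref{eq:dimstep}) to twice~(\ref{eq:hstep}), the term $i$ disappears:
$$\big(\dim\Sigma+2h(\Sigma)\big)-\big(\dim\Sigma'+2h(\Sigma')\big)\leq\frac52(r-a+c)\leq\frac{5r}{2}.$$
The left-hand side is an integer, so it is at most $2r+\lfloor r/2\rfloor=b(r)-b(r-1)$. The result follows by induction.
\end{proof}

\subsection{The lower bounds}

\begin{lemma}\label{lem:dim}
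Let $f(r)=\lfloor r^2/4\rfloor+r+2$. For every $r\geq1$,
$$\dim\Com_4(r)\leq r^2+\max(3r,f(r)),\qquad \dim\Com_3(r)\leq r^2+\frac{r^2}{8}+\frac{5r}{2}.$$
\end{lemma}
\begin{proof}
Let $\mathcal{Y}$ be an irreducible component of $\Nil_p(r)$, where $p\geq3$. As in~\cite{lns21}, we use the fact that $\mathcal{Y}$ is stable under the connected groups $GL_r$ and $GL_p$. The second group acts by linear combinations of the $p$ matrices. The closure $\Sigma$ of the projection of $\mathcal{Y}$ on the first two matrices is a family.

Let $Z\in\mathcal{Y}$ be such that $X=(Z_1,Z_2)\in\Sigma^0$. For $j\geq3$ the lines $(Z_1+tZ_j,Z_2)$ and $(Z_1,Z_2+tZ_j)$ are contained in $\Sigma$, so $Z_j\in H_X$. It follows that
$$\dim\mathcal{Y}\leq\dim\Sigma+(p-2)h(\Sigma).$$
Moreover $\dim\Sigma\leq r^2$. Indeed, $X_1$ lies in one of finitely many conjugacy classes, $X_2$ lies in the centralizer of $X_1$, and the dimensions of a class and of its centralizer add up to $r^2$. By Proposition~\ref{prop:family},
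$$\dim\Nil_4(r)\leq b(r),\qquad\dim\Nil_3(r)\leq\frac{b(r)+r^2}{2}.$$

An arbitrary commuting tuple is conjugate to a block diagonal one, with blocks of sizes $r_1,\ldots,r_s$ on which each matrix is a scalar plus a nilpotent matrix. The choice of the decomposition of $\cc^r$ takes $r^2-\sum_kr_k^2$ parameters. Hence
$$\dim\Com_p(r)\leq r^2+\max_{r_1+\cdots+r_s=r}\ \sum_{k=1}^s\big(\dim\Nil_p(r_k)-r_k^2+p\big).$$
For $p=3$ the $k$-th term is at most $r_k^2/8+r_k/2+2$, which gives the second bound. For $p=4$ it is at most $f(r_k)$. We have $f(1)=3$ and $f(2)=5$. For $t\geq3$ the ratio $f(t)/t$ is nondecreasing, because $f(t+1)-f(t)\geq t/2+1\geq f(t)/t$. Thus $f(r_k)\leq r_k\max(3,f(r)/r)$, which gives the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:four}]
By~(\ref{eq:2n}) and by monotonicity in $p$, it is enough to show that $r=e(n,4)$ is at least $2n$. Lemmas~\ref{lem:count} and~\ref{lem:dim} give
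$$5n^2\leq2rn+\max(3r,f(r)).$$
The right-hand side increases with $r$. If $r\leq2n-1$ we therefore obtain
$$n^2+2n\leq\max(6n-3,\ n^2+n+1).$$
This is false for $n\geq4$, since $n^2+2n-(6n-3)=(n-1)(n-3)>0$.
\end{proof}

\begin{remark}
Theorem~\ref{th:four} fails for $n=3$ and $p=4$. The generic rank in the format $3\times3\times5$ is equal to $5$~\cite{strassen83}. The construction in the appendix of~\cite{koiran20} then gives $e(3,4)\leq5$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $r=e(n,3)$. Lemmas~\ref{lem:count} and~\ref{lem:dim}, together with $r\leq2n$, give
$$4n^2\leq\frac{r^2}{8}+2rn+\frac{5r}{2}<\frac{(r+2)^2}{8}+2(r+2)n.$$
Hence $(r+2)/n$ exceeds the positive root of $\theta^2/8+2\theta=4$, which is $4\sqrt6-8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cactus}]
Let $T$ be a general tensor, with slices $T_0,\ldots,T_4$. By Theorem~\ref{th:four}, the quadruple $(T_0^{-1}T_j)_{1\leq j\leq4}$ lies in an open set on which $e(A)=2n$. This remains true after a general change of the basis $e_0,\ldots,e_4$ of $\cc^5$.

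Suppose that $T$ is in the span of a finite subscheme of the Segre variety, with coordinate algebra $R$ of dimension $r$. Trivializing the three line bundles on this subscheme, we can write the trilinear form of $T$ as $\varphi(\alpha(x)\beta(y)\gamma(z))$. Here $\varphi$ is a linear form on $R$, the maps $\alpha,\beta,\gamma$ are linear with values in $R$, and the image of $\gamma$ generates the unit ideal. In a general basis, $\gamma(e_0)$ is invertible.

Let $Z_j$ be the multiplication by $\gamma(e_j)/\gamma(e_0)$ on $R$. Let $\pi:R\to\cc^n$ send $u$ to the vector of coefficients of the linear form $x\mapsto\varphi(\alpha(x)\gamma(e_0)u)$. Then $T_j=\pi Z_j\beta$ and $T_0=\pi\beta$. In the decomposition $R=\Ima\beta\oplus\ker\pi$, the $Z_j$ form a commuting extension of the $T_0^{-1}T_j$. Therefore $r\geq2n$.
\end{proof}

\end{document}
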